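# Sharp convergence rates for the PMMH+PG sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PMMH+PG sampler for state space models updates $p_1$ parameter blocks by particle marginal Metropolis–Hastings (PMMH) and the remaining blocks by particle Gibbs (PG). Mendes, Carter, Gunawan and Kohn proved that an $n_0$-step minorization for an ideal sampler passes to this sampler at the cost of a factor $\gamma^{p_1n_0}$. Their constant $\gamma$ does not improve with the number of particles $N$, and is typically exponential in the number of observations $T$. We replace it by a constant $\kappa\le\gamma$ that satisfies $\log\kappa=O(\sqrt{T/N}+T/N)$ for stable models. The resulting exponent is optimal in $T$, $N$, $p_1$ and $n_0$ simultaneously, up to a universal factor. We also show that the $L^2$ relaxation time is at most quadratic in that of the exact sampler, without any minorization for the latter, and that this order is attained. For independence or Gaussian random walk proposals and $N$ proportional to $T$, the relaxation time and all integrated autocorrelation times are within a universal factor of those of the exact sampler, for any number of blocks.

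## 1 Introduction

This article studies how fast a particle Markov chain Monte Carlo sampler converges when it updates the parameters of a state space model in several blocks. Its aim is to determine how much is lost by using $N$ particles in place of exact calculations on $T$ observations.

Andrieu et al. (2010) introduced the PMMH and PG samplers. Mendes et al. (2020) combine them in one deterministic scan, made of $p_1$ PMMH steps, some PG steps and a conditional sequential Monte Carlo (CSMC) step. Their convergence theorem, in Section S2 of their supplement, extends Theorem 8 of Andrieu and Roberts (2009). It assumes that the accepted moves of an ideal sampler satisfy an $n_0$-step minorization with constant $\epsilon$, and that the ratio $W$ of the estimated to the true likelihood never exceeds $\gamma$. It bounds the total variation distance after $n$ iterations by
$$
\left(1-\epsilon\gamma^{-p_1n_0}\right)^{\lfloor n/n_0\rfloor}. \tag{1}
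$$
Since $\gamma$ is a supremum over all particle configurations, more particles do not help. In the model of Section 4, $\gamma=(3/2)^T$ for every $N$.

Sharper results are known for the two components separately. For a single reversible pseudo-marginal kernel, Andrieu and Vihola (2015) bound the right spectral gap at the cost of a factor $\gamma$. Doucet et al. (2015), Deligiannidis and Lee (2018) and Sherlock (2024) control its asymptotic variances when $W$ is unbounded, and Andrieu et al. (2022) obtain subgeometric rates. Chopin and Singh (2015), Lindsten et al. (2015) and Andrieu et al. (2018) prove uniform ergodicity of CSMC. The last two papers show that $N\propto T$ suffices under mixing conditions, and the last transfers this to PG with an exact update of the whole parameter.

The pseudo-marginal comparisons rely on reversibility, which a deterministic scan lacks. Kwon et al. (2026) and Gao et al. (2026) treat deterministic scans, but compare Metropolis steps with Gibbs steps, not estimated likelihoods with exact ones. Gunawan et al. (2018) prove convergence of a correlated variant of PMMH+PG. To our knowledge, (1) is still the best available rate for the combined sampler.

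We improve (1) in three ways. In what follows, $s=B^2T/N$, where $B$ is a standard stability constant of the model.

1. We replace $\gamma$ by $\kappa\le\min\{\gamma,e^{s+2\sqrt s}\}$, so the bound tends to that of the ideal sampler as $N\to\infty$ (Theorem 1). A similar bound holds when the parameter proposals use the particles. The exponent $p_1n_0(s+2\sqrt s)$ is optimal up to a universal factor (Theorem 4).

2. We drop the minorization. If the exact sampler has $L^2$ relaxation time $\tau_\infty$ and $s\le1$, then PMMH+PG has relaxation time $O(\tau_\infty+p_1\sqrt s\,\tau_\infty^2)$ (Theorem 2). The quadratic term is needed (Theorem 5). It disappears for independence and Gaussian random walk proposals. For these, $N\ge5B^2T$ puts every integrated autocorrelation time within a factor of 6 of its exact value.

3. Under the sufficient conditions that Mendes et al. give for (1), with bounded proposal densities and a prior bounded below, we obtain a mixing time from the worst starting point that is polynomial in $n_0$ and logarithmic in $\gamma$ (Theorem 3 and Lemma 6).

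The main new tool is Lemma 2, an inequality for one PMMH step that can be summed along a nonreversible scan. It also proves the conjecture in Section 3 of Andrieu and Vihola (2015) that bounded weights preserve geometric ergodicity (Corollary 1).

Section 2 defines the sampling schemes. Section 3 proves the upper bounds, Section 4 gives the examples that match them, and Section 5 discusses their scope.

## 2 The PMMH+PG sampling scheme

### 2.1 State space model

The latent Markov chain has initial and transition densities $f_t^\theta$, and the observations $y_{1:T}$ have densities $g_t^\theta(y_t|x_t)$. The parameter $\theta=(\theta_1,\dots,\theta_p)$ has prior density $p(\theta)$. Densities are with respect to Lebesgue or counting measures. Write $x=x_{1:T}$ and $z=(\theta,x)$. We use $\pi$ for the posterior of $z$ and for its marginals and conditionals, and put $\mathcal Z=\{z:\pi(z)>0\}$.

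### 2.2 Target distribution and CSMC

The particle filter uses $N\ge2$ particles and multinomial resampling. We allow $N$ to depend on $\theta$. The importance densities $m_t^\theta$ are positive wherever $f_t^\theta g_t^\theta$ is, and the weights are $w_t^\theta=f_t^\theta g_t^\theta/m_t^\theta$.

Let $U$ collect the particles and ancestor indices, and let $J$ be an index drawn according to the final weights. Denote the law of $\xi=(U,J)$ by $\psi_\theta$, and the ancestral path of particle $J$ by $x(\xi)$. Put
$$
W=\frac{1}{p(y_{1:T}|\theta)}\prod_{t=1}^T\Big(\frac1N\sum_{j=1}^Nw_t^j\Big),
\qquad
\tilde\pi(d\theta,d\xi)=\pi(d\theta)\,W\,\psi_\theta(d\xi),
$$
with $W=0$ if all the weights vanish at some time. We use the following facts from Andrieu et al. (2010).

- The mean of $W$ under $\psi_\theta$ is one.
- Under $\tilde\pi$, the pair $(\theta,x(\xi))$ has law $\pi$.
- CSMC, with the reference path $x$ placed at uniformly chosen indices, draws from $\tilde\pi(d\xi|z)$. We take this version of the conditional law for every $z\in\mathcal Z$.

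### 2.3 Sampling schemes

Fix $1\le p_1\le p$. Proposals with zero posterior density are always rejected.

**Sampling Scheme 1 (PMMH+PG).** Start from $z=(\theta,x)$.

1. (CSMC) Draw $\xi\sim\tilde\pi(\cdot|z)$, and then redraw $J\sim\tilde\pi(\cdot|\theta,U)$.
2. (PMMH) For $i=1,\dots,p_1$, form $\theta^*$ by replacing $\theta_i$ with $\theta_i^*\sim q_i(\cdot|\theta,\xi)$, and draw $\xi^*\sim\psi_{\theta^*}$. Move to $(\theta^*,\xi^*)$ with probability $1\wedge(r_iW^*/W)$, where
$$
r_i=\frac{\pi(\theta^*)\,q_i(\theta_i|\theta^*,\xi^*)}{\pi(\theta)\,q_i(\theta_i^*|\theta,\xi)}.
$$
3. (PG) Set $x=x(\xi)$. For $i=p_1+1,\dots,p$, make a Metropolis–Hastings step for $\pi(\theta_i|\theta_{-i},x)$ with proposal $q_i(\cdot|\theta,x)$.

Let $Q$ be the resulting $\pi$-invariant kernel on $\mathcal Z$. This is the sampler of Mendes et al., observed just after its PG steps. By exchangeability, the indices given to the reference path do not matter unless the proposals depend on particle labels; Remark 1 covers that case. Part 1 maps $\pi$ to $\tilde\pi$, so total variation bounds for $Q$ pass to the augmented chain.

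**Sampling Scheme 2 (Ideal).** Proceed as in Sampling Scheme 1, but in Part 2 draw $\xi^*\sim\tilde\pi(\cdot|\theta^*)$ and accept with probability $1\wedge r_i$.

Let $K$ be the substochastic kernel of one ideal iteration in which all $p$ proposals are accepted.

**Assumption 1.** There are $\epsilon>0$, $n_0\ge1$ and a probability measure $\nu$ such that $K^{n_0}(z,\cdot)\ge\epsilon\nu$ for all $z\in\mathcal Z$.

This is the minorization assumed by Mendes et al., projected onto $z$.

Call the proposals *particle-free* if $q_1,\dots,q_{p_1}$ do not depend on $\xi$. In that case there is a benchmark that involves no particles.

**Sampling Scheme 3 (Exact).** For $i=1,\dots,p_1$, apply the Metropolis–Hastings kernel $M_i$ with target $\pi(\theta)$ and proposal $q_i$. Then draw $x\sim\pi(\cdot|\theta)$ and make the parameter updates of Part 3.

Denote its kernel by $Q_\infty$. Its accepted part is $K$, so $Q_\infty\ge K$.

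## 3 Ergodicity

Our bounds use three constants. For $z,z'\in\mathcal Z$, let $W_z$ and $W'_{z'}$ be independent copies of $W$ drawn from $\tilde\pi(\cdot|z)$ and $\tilde\pi(\cdot|z')$. Define
$$
\kappa=\sup_{z,z'}E(W_z\vee W'_{z'}),\qquad \sigma^2=\sup_zE(W_z-1)^2 .
$$
Let $\beta$ be the largest number such that, for every $z$, the path selected in Part 1 has law at least $\beta\,\pi(\cdot|\theta)$.

The mean of $W$ under $\tilde\pi$ is at least one, and $w\vee w'\le1+\{(w-1)^2+(w'-1)^2\}^{1/2}$. Hence, with $\gamma=\sup W$,
$$
1\le\kappa\le\min\{\gamma,\,1+\sqrt2\,\sigma\}. \tag{2}
$$
Section 3.4 bounds all three constants in terms of $T/N$. Finally, put
$$
d(n)=\sup_{z,A}|Q^n(z,A)-\pi(A)|,\qquad t_{\rm mix}=\inf\{n:d(n)\le1/4\}.
$$

### 3.1 Uniform ergodicity

The CSMC step regenerates $W$ at every iteration. We can therefore average over $W$, where the proof of (1) takes a supremum.

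Run Sampling Scheme 2 from $z$, and let $Z_n$ be its state after $n$ iterations. Let $\mathcal A_n$ be the event that all proposals in these iterations are accepted, and let $\Lambda_n$ be the product of $W\vee W^*$ over their $np_1$ PMMH steps.

**Lemma 1.** *We have $Q^n(z,A)\ge E_z[\Lambda_n^{-1};\,\mathcal A_n,\,Z_n\in A]$. If the proposals are particle-free, then $Q\ge\kappa^{-p_1}K$.*

*Proof.* As in Andrieu and Roberts (2009) and Mendes et al. (2020), the inequality $1\wedge uv\ge(1\wedge u)(1\wedge v)$ gives
$$
\psi_{\theta^*}(d\xi^*)\Big(1\wedge \frac{r_iW^*}{W}\Big)\ge\frac{1}{W\vee W^*}\,\tilde\pi(d\xi^*|\theta^*)\,(1\wedge r_i).
$$
The two schemes agree in all other respects. Multiplying along a path proves the first claim.

For the second, take $n=1$. Let $W_0$ be the weight generated in Part 1, and let $W_1,\dots,W_{p_1}$ be the proposed weights. Condition on $\mathcal A_1$, on all the proposed parameters and on the final path $x'$. The acceptance probabilities involve the particles only through $x'$, so $W_0,\dots,W_{p_1}$ are conditionally independent. Each has the law of some $W_{z'}$, or a mixture of such laws. Writing $E'$ for the conditional expectation, two applications of Jensen's inequality give
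$$
E'\Lambda_1^{-1}\ge\exp\Big\{-\sum_{j=1}^{p_1}E'\log(W_{j-1}\vee W_j)\Big\}\ge\kappa^{-p_1}.\qquad\square
$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If the proposals are particle-free, then $Q^{n_0}(z,\cdot)\ge\epsilon\kappa^{-p_1n_0}\nu$ for all $z$, and*
$$
d(n)\le\left(1-\epsilon\kappa^{-p_1n_0}\right)^{\lfloor n/n_0\rfloor}.
$$

*(b) For arbitrary proposals,*
$$
d(n)\le\left(1-\tfrac12\epsilon^2(1+\sigma)^{-2p_1n_0}\right)^{\lfloor n/n_0\rfloor}.
$$

*Proof.* Part (a) follows from Lemma 1 and Doeblin's bound (Roberts and Rosenthal, 2004, Theorem 8).

For (b), assume $\sigma<\infty$. On $\mathcal A_1$,
$$
\Lambda_1\le(1\vee W_0)(1\vee W_{p_1})\prod_{j=1}^{p_1-1}(1\vee W_j)^2 .
$$
Given everything generated before it, each $1\vee W_j$ has $k$th moment at most $(1+\sigma)^k$ for $k=1,2$. Successive conditioning gives $E_z[\Lambda_{n_0};\mathcal A_{n_0}]\le L:=(1+\sigma)^{2p_1n_0}$.

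Put $L_z(z')=E_z[\Lambda_{n_0}\mid\mathcal A_{n_0},Z_{n_0}=z']$. By Assumption 1, this is defined $\nu$-almost everywhere and $\nu(L_z)\le L/\epsilon$. Lemma 1 and Jensen's inequality give $Q^{n_0}(z,dz')\ge\epsilon\,\nu(dz')/L_z(z')$. Hence any two laws $Q^{n_0}(z_1,\cdot)$ and $Q^{n_0}(z_2,\cdot)$ have common mass at least
$$
\epsilon\int\frac{d\nu}{L_{z_1}+L_{z_2}}\ge\frac{\epsilon}{\nu(L_{z_1})+\nu(L_{z_2})}\ge\frac{\epsilon^2}{2L}.
$$
So $Q^{n_0}$ contracts total variation distance by the factor $1-\epsilon^2/(2L)$. $\square$

**Remark 1.** These proofs do not use multinomial resampling. If the indices of the reference path are counted as part of $x$, they apply unchanged to the other resampling schemes and the label-dependent proposals that Mendes et al. allow.

### 3.2 Comparison with the exact sampler

From now on the proposals are particle-free. All function spaces are regarded as subspaces of $L^2(\tilde\pi)$. Let $\Pi$, $\Pi_z$ and $S$ be the conditional expectations given $\theta$, $z$ and $(\theta,U)$, respectively. Let $P_i$ be the kernel of the $i$th PMMH step on $(\theta,\xi)$, and let $H$ be the kernel of the PG steps on $z$. With $P_0=\Pi_zS$, we have, on functions of $z$,
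$$
Q=P_0P_1\cdots P_{p_1}(H\Pi_z),\qquad Q_\infty=\Pi\,(M_1\Pi)\cdots(M_{p_1}\Pi)(H\Pi_z). \tag{3}
$$

The next two lemmas bound the difference between corresponding factors in (3) by the loss of squared norm in the particle step. These losses telescope along the scan.

**Lemma 2.** *Let $P=P_i$ and $M=M_i$ for some $1\le i\le p_1$. For $f\in L^2(\tilde\pi)$ and any square integrable function $\phi$ of $\theta$,*
$$
\langle\phi,(P-M\Pi)f\rangle^2\le(\kappa-1)\,\langle\phi,(I-M)\phi\rangle\,\big(\|f\|^2-\|Pf\|^2\big).
$$

*Proof.* By continuity we may assume that $f$ and $\phi$ are bounded. Regard $q_i$ as a kernel $q$ on the whole parameter space. Let $\mu$ be a finite symmetric measure that dominates $\pi(d\theta)q(\theta,d\theta')$, and let $a=a(\theta,\theta')$ be the density. Put $b=a(\theta',\theta)$.

For fixed $(\theta,\theta')$, let $\mathbb E$ denote expectation over independent $\xi\sim\psi_\theta$ and $\xi'\sim\psi_{\theta'}$. A prime denotes evaluation at $(\theta',\xi')$. In stationarity, accepted and rejected proposals have densities
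$$
A=aW\wedge bW'\qquad\text{and}\qquad R=aW-A .
$$
Put $g=Pf$. The mean conditional variance of $f$ after one step is
$$
\|f\|^2-\|Pf\|^2=\int e\,d\mu,\qquad e=\mathbb E\big[A(f'-g)^2+R(f-g)^2\big]. \tag{4}
$$

Reversibility of $P$ and $M$ gives
$$
\begin{aligned}
\langle\phi,(I-P)f\rangle&=\tfrac12\int(\phi'-\phi)\,\mathbb E[A(f'-f)]\,d\mu,\\
\langle\phi,(I-M)\Pi f\rangle&=\tfrac12\int(\phi'-\phi)\,(a\wedge b)\,\mathbb E[WW'(f'-f)]\,d\mu .
\end{aligned}
$$
Let $\Delta=\mathbb E[\{A-(a\wedge b)WW'\}(f'-f)]$. It is antisymmetric in $(\theta,\theta')$, so $(\phi'-\phi)\Delta$ is symmetric. Subtract the two identities and use $\langle\phi,f\rangle=\langle\phi,\Pi f\rangle$. With $\iota=1_{\{a<b\}}+\frac121_{\{a=b\}}$, this yields
$$
\langle\phi,(M\Pi-P)f\rangle=\int\iota\,(\phi'-\phi)\,\Delta\,d\mu. \tag{5}
$$

It thus suffices to bound $\Delta$ when $0<a\le b$, which is the direction in which the exact step always accepts. Write $f'-f=(f'-g)+(g-f)$. Since $g-f$ does not depend on $\xi'$ and $\mathbb EW'=1$,
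$$
\Delta=\mathbb E[(A-aWW')(f'-g)]+\mathbb E[R(f-g)] .
$$
Here $A=0$ only if $WW'=0$, and we read $0/0$ as $0$. The Cauchy–Schwarz inequality, with $\mathbb E(A+R)=a$ and $\mathbb E(WW')=1$, gives
$$
\Delta^2\le e\,\mathbb E\Big[\frac{(A-aWW')^2}{A}+R\Big]
=e\,\Big\{a^2\,\mathbb E\frac{(WW')^2}{A}-a\Big\}.
$$
Since $A\ge a(W\wedge W')$, the term in braces is at most $a\{\mathbb E[WW'(W\vee W')]-1\}$. The last expectation is the mean of $W\vee W'$ under $\tilde\pi(\cdot|\theta)\otimes\tilde\pi(\cdot|\theta')$, so it is at most $\kappa$. Therefore $\Delta^2\le(\kappa-1)(a\wedge b)\,e$ on $\{a\le b\}$.

Now apply the Cauchy–Schwarz inequality to (5), and use (4) together with
$$
\int\iota\,(a\wedge b)(\phi'-\phi)^2\,d\mu=\langle\phi,(I-M)\phi\rangle.\qquad\square
$$

**Lemma 3.** *If $\beta>0$, then for $f,\phi\in L^2(\tilde\pi)$,*
$$
\langle\phi,(P_0-\Pi)f\rangle^2\le(\beta^{-1}-1)\big(\|\phi\|^2-\|\Pi\phi\|^2\big)\big(\|f\|^2-\|P_0f\|^2\big).
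$$

*Proof.* Put $V=P_0-\Pi$, so that $\Pi V=V\Pi=0$ and $VV^*=\Pi_zS\Pi_z-\Pi$. On functions of $z$, the operator $\Pi_zS\Pi_z$ is the kernel of Part 1. It equals $\beta\Pi+(1-\beta)R$ for a $\pi$-invariant Markov kernel $R$ that leaves $\theta$ fixed. Hence $VV^*=(1-\beta)R(\Pi_z-\Pi)$, and $\|V\|^2\le1-\beta$. It follows that
$$
\|Vf\|^2\le(1-\beta)\|f-\Pi f\|^2
$$
and
$$
\|f\|^2-\|P_0f\|^2=\|f-\Pi f\|^2-\|Vf\|^2\ge\beta\|f-\Pi f\|^2 .
$$
Combine these with $\langle\phi,Vf\rangle=\langle\phi-\Pi\phi,Vf\rangle$. $\square$

The strongest conclusions need one condition on the exact Metropolis–Hastings steps.

**Assumption 2.** There is $\ell\in(0,1]$ such that the spectrum of each $M_i$ lies in $[\ell-1,1]$.

This holds with $\ell=1$ for independence proposals and for Gaussian random walks. Indeed, for each fixed $\theta_{-i}$ these give positive operators (Baxendale, 2005, Lemma 3.1; Andrieu and Vihola, 2015, Proposition 16). Nothing is required of the PG steps. Under Assumption 2, define
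$$
\Gamma=\max\Big\{\frac1\beta-1,\ \frac{\kappa-1}{\ell}\Big\},\qquad C=\big(\sqrt\Gamma+\sqrt{1+\Gamma}\big)^2 .
$$

**Lemma 4.** *Suppose that $\kappa<\infty$ and $\beta>0$. For $f,\phi\in L^2(\pi)$ and $n\ge1$,*
$$
\langle\phi,(Q^n-Q_\infty^n)f\rangle^2\le\{\beta^{-1}-1+2np_1(\kappa-1)\}\,\|\phi\|^2\big(\|f\|^2-\|Q^nf\|^2\big). \tag{6}
$$
*Under Assumption 2, also*
$$
\langle\phi,(Q^n-Q_\infty^n)f\rangle^2\le\Gamma\,\big(\|\phi\|^2-\|(Q_\infty^n)^*\phi\|^2\big)\big(\|f\|^2-\|Q^nf\|^2\big). \tag{7}
$$

*Proof.* Use (3) to write $Q^n=F_1\cdots F_m$ and $Q_\infty^n=\bar F_1\cdots\bar F_m$, where $m=n(p_1+2)$ and all factors are contractions. Define
$$
f_m=f,\quad f_{j-1}=F_jf_j,\qquad \phi_0=\phi,\quad\phi_j=\bar F_j^*\phi_{j-1}.
$$
Then $f_0=Q^nf$, $\phi_m=(Q_\infty^n)^*\phi$, and
$$
\langle\phi,(Q^n-Q_\infty^n)f\rangle=\sum_{j=1}^m\langle\phi_{j-1},(F_j-\bar F_j)f_j\rangle .
$$
The square of the $j$th term is at most $c_j(\|f_j\|^2-\|f_{j-1}\|^2)$, with $c_j$ as follows.

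- For a PG factor, $c_j=0$.
- For a CSMC factor, Lemma 3 gives $c_j=(\beta^{-1}-1)(\|\phi_{j-1}\|^2-\|\phi_j\|^2)$.
- For the factor $P_i$ with $i\ge1$, the preceding exact factor is $\Pi$ or $M_{i-1}\Pi$. Both are self-adjoint, so $\phi_{j-1}$ is a function of $\theta$. Lemma 2 gives $c_j=(\kappa-1)\langle\phi_{j-1},(I-M_i)\phi_{j-1}\rangle$.

By the Cauchy–Schwarz inequality, the square of the sum is at most $(\sum_jc_j)(\|f\|^2-\|Q^nf\|^2)$. In the third case $c_j\le2(\kappa-1)\|\phi\|^2$, which proves (6).

Under Assumption 2 we have $\ell(I-M_i)\le I-M_i^2$. Then $c_j\le\Gamma(\|\phi_{j-1}\|^2-\|\phi_j\|^2)$ in all three cases, which proves (7). $\square$

For a Markov kernel $F$, let $\rho_n(F)$ be the $L^2$ norm of $F^n$ on functions with stationary mean zero. Define the relaxation times
$$
\tau=\inf\{n\ge1:\rho_n(Q)\le\tfrac12\},\qquad\tau_\infty=\inf\{n\ge1:\rho_n(Q_\infty)\le\tfrac12\}.
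$$
As $\rho_n$ is submultiplicative, a finite relaxation time is equivalent to geometric convergence in $L^2$. Put $G(\rho)=(1-\rho)/(1+\rho)$. For $f$ with mean zero and norm one, the integrated autocorrelation time is ${\rm IACT}(f,F)=1+2\sum_{k\ge1}\langle f,F^kf\rangle$.

**Theorem 2.** *Suppose that $\kappa<\infty$ and $\beta>0$.*

*(a) If $\tau_\infty<\infty$, then*
$$
\tau\le7\tau_\infty\{\beta^{-1}+2p_1(\kappa-1)\tau_\infty\}.
$$

*(b) Under Assumption 2, for every $n\ge1$,*
$$
C^{-1}G(\rho_n(Q_\infty))\le G(\rho_n(Q))\le C\,G(\rho_n(Q_\infty)),
$$
*and $\tau_\infty/(3C)\le\tau\le3C\tau_\infty$. If these times are finite, then for every $f\in L^2(\pi)$ with mean zero and norm one,*
$$
C^{-1}\,{\rm IACT}(f,Q_\infty)\le{\rm IACT}(f,Q)\le C\,{\rm IACT}(f,Q_\infty).
$$

*Proof.* Let $f$ have mean zero and norm one. When $u=\|Q^nf\|>0$, take $\phi=Q^nf/u$ and put $v=\|(Q_\infty^n)^*\phi\|\le\rho_n(Q_\infty)$. Then
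$$
u-v\le\langle\phi,(Q^n-Q_\infty^n)f\rangle. \tag{8}
$$

(a) Take $n=\tau_\infty$. Write $L=\beta^{-1}+2np_1(\kappa-1)$ and $\delta=1-u^2$. Since $u\ge1-\delta$, (6) and (8) give $\frac12-\delta\le\sqrt{(L-1)\delta}$. If $\delta\le\frac12$, squaring gives $\delta\ge1/(4L)$, and this is also true if $\delta>\frac12$. Thus $\rho_n(Q)^2\le e^{-1/(4L)}$, and $\tau\le n\lceil4L\log4\rceil\le7nL$.

(b) By (7) and (8), $u-v\le\{\Gamma(1-u^2)(1-v^2)\}^{1/2}$. We claim that $G(v)\le C\,G(u)$. This is clear if $v=1$. If $v<1$, then $u<1$, and $t=\{G(v)/G(u)\}^{1/2}$ satisfies
$$
t-\frac1t=\frac{2(u-v)}{\{(1-u^2)(1-v^2)\}^{1/2}}\le2\sqrt\Gamma .
$$
Hence $t^2\le C$, as claimed. Since $G$ is decreasing, taking the supremum of $u$ over $f$ proves the lower bound on $G(\rho_n(Q))$.

For the upper bound, start from $\phi$ with mean zero and norm one, and take $f$ to be the normalization of $(Q_\infty^n)^*\phi$. The same argument applies with $u$ and $v$ exchanged.

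If either kernel has $\rho_n\le\frac12$, then the other has $G(\rho_n)\ge1/(3C)$. Since $\rho\le e^{-2G(\rho)}$, the relaxation time of the other is at most $n\lceil\frac32C\log2\rceil\le3Cn$.

Finally, let $h=(I-Q)^{-1}f$ and $\phi=(I-Q_\infty^*)^{-1}f$, with inverses taken on mean-zero functions. The two autocorrelation times are
$$
I_1=2\langle f,h\rangle-1=\|h\|^2-\|Qh\|^2,\qquad
I_2=2\langle\phi,f\rangle-1=\|\phi\|^2-\|Q_\infty^*\phi\|^2 .
$$
Also $\langle\phi,(Q-Q_\infty)h\rangle=\langle f,h\rangle-\langle\phi,f\rangle=(I_1-I_2)/2$. So (7) with $n=1$ gives $(I_1-I_2)^2\le4\Gamma I_1I_2$, which is equivalent to $C^{-1}I_2\le I_1\le CI_2$. $\square$

**Remark 2.** The moment $\mathbb E[WW'(W\vee W')]$ also appears in the variance bound of Sherlock (2024) for a single reversible kernel. Inequalities of the form (7) are familiar in operator theory from the Shmul'yan and Harnack relations between contractions; see Badea et al. (2017) for the latter. What is new here is that a PMMH step satisfies one.

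Lemma 2 uses only unbiasedness and the bound $\mathbb E[WW'(W\vee W')]\le\kappa$. It therefore holds for every pseudo-marginal kernel. This settles the conjecture stated after Remark 17 of Andrieu and Vihola (2015), which concerns a chain without a CSMC step. For reversible chains, $\rho_1<1$ is the spectral form of geometric ergodicity.

**Corollary 1.** *Let $M$ be a Metropolis–Hastings kernel with $\rho_1(M)<1$, whose target is not a point mass. Every pseudo-marginal version $P$ of $M$ with $W\le\gamma<\infty$ has $\rho_1(P)<1$.*

*Proof.* Because $M$ is geometrically ergodic, its acceptance probability is almost everywhere at least some $\alpha_*>0$ (Roberts and Tweedie, 1996, Section 5). Let $f$ have mean zero and norm one, and put $g=Pf$. Since $A\ge(a\wedge b)WW'/\gamma$, (4) gives
$$
1-\|g\|^2\ge\gamma^{-1}\int(a\wedge b)\,\mathbb E[WW'(f'-g)^2]\,d\mu\ge\frac{\alpha_*}{\gamma}\|g-\Pi g\|^2 .
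$$
Lemma 2 gives $\|\Pi g-M\Pi f\|^2\le2(\gamma-1)(1-\|g\|^2)$. Adding these two orthogonal errors,
$$
\|g\|\le\rho_1(M)+\big\{3\gamma(1-\|g\|^2)/\alpha_*\big\}^{1/2}.
$$
This keeps $\|g\|$ away from one, uniformly in $f$. $\square$

### 3.3 Polynomial bounds from any starting point

Theorem 2 applies once the law of the chain has a bounded density. A single accepted iteration often produces one, so the loss in Lemma 1 need be paid only once.

**Theorem 3.** *If $Q_\infty^{n_0}(z,\cdot)\ge\epsilon\nu$ for all $z$, and in particular under Assumption 1, then $\tau_\infty\le3n_0/\epsilon$. If Assumption 1 holds and $K(z,\cdot)\le D\pi$ for all $z$, then*
$$
t_{\rm mix}\le\Big\lceil\frac{\kappa^{p_1}\log 8}{\epsilon}\Big\rceil+\tau\,\Big\lceil\frac12\log_2\frac{16D}{\epsilon}\Big\rceil .
$$

*Proof.* Write $Q_\infty^{n_0}=\epsilon\nu+(1-\epsilon)R$ with $R$ Markov. Invariance gives $(1-\epsilon)\pi R\le\pi$. For $f$ with mean zero,
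$$
\|Q_\infty^{n_0}f\|^2=(1-\epsilon)^2{\rm Var}_\pi(Rf)\le(1-\epsilon)^2\pi R(f^2)\le(1-\epsilon)\|f\|^2 .
$$
Hence $\tau_\infty\le n_0\lceil\epsilon^{-1}\log4\rceil\le3n_0/\epsilon$.

Assumption 1 implies $K(z,\mathcal Z)\ge\epsilon$. So $L(z,\cdot)=K(z,\cdot)/K(z,\mathcal Z)$ is at most $(D/\epsilon)\pi$, and Lemma 1 gives $Q\ge\delta L$ with $\delta=\epsilon\kappa^{-p_1}$. Realize each iteration as a draw from $L$ with probability $\delta$, and from a residual kernel otherwise.

Conditionally on a draw from $L$ within the first $k$ iterations, the law at time $k$ is at most $(D/\epsilon)\pi$. To see this, condition on the time of the first such draw and use the invariance of $\pi$. The chi-squared divergence of this law from $\pi$ is then at most $D/\epsilon$. Therefore
$$
d(k+j\tau)\le(1-\delta)^k+\tfrac12\sqrt{D/\epsilon}\;2^{-j}.
$$
Choose $k$ and $j$ so that each term is at most $1/8$. $\square$

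### 3.4 Sufficient conditions

Following Lindsten et al. (2015), define
$$
B(\theta)=\max_{1\le t\le u\le T}\frac{\|w_t^\theta\|_\infty\,\sup_{x_t}p(y_{t+1:u}|x_t,\theta)}{p(y_{t:u}|y_{1:t-1},\theta)},
\qquad s=\sup_\theta\frac{B(\theta)^2\,T}{N(\theta)},
$$
where the density of an empty set of observations is one. Note that $B(\theta)\ge1$, and put $B=\sup_\theta B(\theta)$. Theorem 1 of that paper states that, from every reference path, the path selected by CSMC has law at least
$$
\Big(\frac{N-1}{N+2B(\theta)-2}\Big)^T\pi(\cdot|\theta). \tag{9}
$$
Section 4.2 of the same paper bounds $B(\theta)$ independently of $T$ under strong mixing conditions.

**Lemma 5.** *We have $\beta\ge e^{-2s}$, $\sigma^2\le e^{2s}-1$ and $\kappa\le1+\sqrt2\,\sigma\le e^{s+2\sqrt s}$.*

*Proof.* Fix $z$ and suppress $\theta$. The first bound follows from (9), because $(2B-1)/(N-1)\le2B^2/N$.

For the second, run CSMC from $z$. Let $\widehat Z_t$ be its estimate of $p(y_{1:t})$, with $\widehat Z_0=1$. For $t\le u$, put
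$$
h_{t,u}^j=\frac{w_t^j\,p(y_{t+1:u}|x_t^j)}{p(y_{t:u}|y_{1:t-1})}\in[0,B],
\qquad
Y_{t,u}=\frac{\widehat Z_{t-1}}{p(y_{1:t-1})}\,\frac1N\sum_{j=1}^Nh_{t,u}^j,
$$
and put $Y_{0,u}=1$. Then $Y_{t,t}=\widehat Z_t/p(y_{1:t})$ and $Y_{T,T}=W$.

Write $Y=Y_{t-1,t-1}$ and $Y'=Y_{t-1,u}$, and let $E_{t-1}$ denote expectation given the particles up to time $t-1$. Under $E_{t-1}$, the $N-1$ free particles give independent values $h_{t,u}^j$ with mean $Y'/Y$ and second moment at most $BY'/Y$. The reference particle contributes a value in $[0,B]$. Hence
$$
E_{t-1}Y_{t,u}\ge\Big(1-\frac1N\Big)Y',\qquad
E_{t-1}Y_{t,u}^2\le\frac{B^2Y^2+3B(N-1)YY'+(N-1)(N-2)Y'^2}{N^2}.
$$
The first inequality gives $EW\ge(1-1/N)^T\ge1-T/N$. By the second and the Cauchy–Schwarz inequality, $b_t=\max_{u\ge t}EY_{t,u}^2$ satisfies
$$
\frac{b_t}{b_{t-1}}\le1+\frac{B^2-1+3(B-1)(N-1)}{N^2}\le1+\frac{3(B^2-1)}{2N}.
$$
Therefore
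$$
E(W-1)^2\le e^{3(B^2-1)T/(2N)}-1+\frac{2T}N\le e^{2B^2T/N}-1 .
$$
The last claim follows from (2) and $1+\{2(e^{2s}-1)\}^{1/2}\le1+2\sqrt s\,e^s\le e^{s+2\sqrt s}$. $\square$

Mendes et al. verify their bound on $W$ by assuming that $w_t^\theta\le c_t$ and $p(y_{1:T}|\theta)\ge\varepsilon_0>0$ for all $\theta$. The value of $\gamma$ they obtain is $\gamma_0=\varepsilon_0^{-1}\prod_tc_t$.

**Lemma 6.** *Under these two conditions, $B\le\gamma_0$. If also $p(\theta)\ge p_->0$ and each proposal density $q_i$, $1\le i\le p$, is at most $\bar q_i$, then Theorem 3 applies with $D=\gamma_0\,p_-^{-1}\prod_i\bar q_i$.*

*Proof.* Each ratio in the definition of $B(\theta)$ is at most $\prod_{k=t}^uc_k/p(y_k|y_{1:k-1},\theta)$. Every factor of this form is at least one, so $B\le\gamma_0$.

Let $\theta^{(i)}=(\theta'_{1:i},\theta_{i+1:p})$. The density of $K(z,dz')$ is the product of $\pi(x'|\theta^{(p_1)})$ and the densities of the $p$ accepted moves. By the form of the acceptance probabilities, the $i$th move has density at most
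$$
\bar q_i\,\frac{\pi(\theta^{(i)})}{\pi(\theta^{(i-1)})}\quad(i\le p_1),
\qquad
\bar q_i\,\frac{\pi(\theta^{(i)},x')}{\pi(\theta^{(i-1)},x')}\quad(i>p_1).
$$
The product telescopes to $\pi(z')\prod_i\bar q_i/\pi(\theta)$. Since $p(y_{1:T})\le\prod_tc_t$, we have $\pi(\theta)\ge p_-/\gamma_0$. $\square$

**Corollary 2.** *The following bounds hold, with universal implied constants.*

*(a) Under Assumption 1, $d(n)\le\big(1-\epsilon\,e^{-p_1n_0(s+2\sqrt s)}\big)^{\lfloor n/n_0\rfloor}$.*

*(b) If $s\le1$, then $\tau=O(\tau_\infty+p_1\sqrt s\,\tau_\infty^2)$.*

*(c) If $s\le1/5$ and Assumption 2 holds with $\ell=1$, then Theorem 2(b) holds with $C<6$.*

*(d) If $s\le p_1^{-2}$, Assumption 1 holds and $K(z,\cdot)\le D\pi$ for all $z$, then $t_{\rm mix}=O\{(n_0/\epsilon)^2\log(2D/\epsilon)\}$. If also $\ell=1$, then $t_{\rm mix}=O\{(n_0/\epsilon)\log(2D/\epsilon)\}$.*

*Proof.* Insert Lemma 5 in Theorems 1–3. In (c), $\kappa-1\le\{2(e^{2/5}-1)\}^{1/2}<1$ and $\beta^{-1}-1<1$, so $C\le3+2\sqrt2$. In (d), $1+p_1(\kappa-1)\le\kappa^{p_1}\le e^3$. $\square$

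**Remark 3.** Corollary 2 does not require $\gamma<\infty$ or a uniform lower bound on the likelihood. If the weights are bounded for each fixed $\theta$, then $B(\theta)<\infty$, and any choice $N(\theta)\ge5B(\theta)^2T$ gives $s\le1/5$. The cost of an iteration then depends on $\theta$.

## 4 Examples with matching lower bounds

### 4.1 The model

In this section $N$ is constant and
$$
\lambda=\max\{T/N,\sqrt{T/N}\}.
$$
The PMMH blocks $\theta_1,\dots,\theta_{p_1}$ are independent uniform bits, and $\chi$ is their sum modulo 2. There is one PG block $\omega$, which is independent of the bits under the prior. The states are independent uniform signs, and
$$
g_t^\theta(y|x)=\tfrac12\big(1+\tfrac12\chi xy\big),\qquad y\in\{-1,1\}.
$$
We observe $y_t=1$ for all $t$ and use the bootstrap filter.

The likelihood is $2^{-T}$ for every $\theta$, so the posterior of $\theta$ is its prior. Also $B=3/2$ and $\gamma=(3/2)^T$. If $\chi=0$, then $W=1$. If $\chi=1$, then under $\psi_\theta$ we have $W=\prod_t(1+\bar X_t/2)$, where the $\bar X_t$ are independent means of $N$ uniform signs.

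Let $\alpha=E(1\wedge W)$ under this law. A symmetric proposal from $\chi=0$ to $\chi=1$ is accepted with probability exactly $\alpha$, whatever the past.

**Lemma 7.** *We have $\alpha\le e^{-\lambda/60}$. If $N\ge T$, then $\alpha\le1-\lambda/10$.*

*Proof.* Taylor's theorem gives $\sqrt{1+v}\le1+v/2-v^2/15$ for $|v|\le\frac12$. Hence $\alpha\le E\sqrt W\le\{1-1/(60N)\}^T$, which covers $N\le T$.

Let $N\ge T$, let $\Sigma$ be the sum of all $NT$ signs, and put $u=(NT)^{-1/2}$. By independence,
$$
E(We^{iu\Sigma})=(\cos u)^{NT}\big(1+\tfrac i2\tan u\big)^T .
$$
The first factor is at least $(1-u^2/2)^{NT}\ge\frac12$. The second has modulus at least one and argument in $[Tu/2,Tu]=[\lambda/2,\lambda]$, where $\lambda\le1$. Since $E\sin(u\Sigma)=0$,
$$
2(1-\alpha)=E|W-1|\ge E\{(W-1)\sin(u\Sigma)\}\ge\tfrac12\sin(\lambda/2)\ge\lambda/5.\qquad\square
$$

### 4.2 The exponent in Theorem 1

When $B=3/2$ and $\epsilon=1/2$, Corollary 2(a) gives $t_{\rm mix}\le4n_0\exp(6p_1n_0\lambda)$. The next theorem matches this exponent for all values of the four parameters.

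**Theorem 4.** *For all $T\ge1$, $N\ge2$, $p_1\ge1$ and $n_0\ge4$, there are a finitely supported prior for $\omega$ and particle-free proposals such that Assumption 1 holds with $\epsilon=1/2$ and*
$$
t_{\rm mix}\ge\tfrac12\exp(p_1n_0\lambda/360).
$$

*Proof.* The PG block will count consecutive iterations in which every PMMH proposal is accepted. Put $m=n_0-2$ and $n=\lfloor\frac12\exp(p_1n_0\lambda/360)\rfloor$. Let $\omega$ range over
$$
\Omega=\{\partial\}\cup\big\{(l,k,c):1\le l\le n+1,\ 0\le k<m,\ c\in\{0,1\}^{p_1}\big\}.
$$
For a small $\eta>0$, give $\partial$ prior weight $1$ and $(l,k,c)$ prior weight $\eta^{2l}$, and normalize.

For each value $b=(\theta_1,\dots,\theta_{p_1})$ of the bits, define a map $\Phi_b$ on $\Omega$. Put $\Phi_b(\partial)=\partial$. Given $(l,k,c)$, let $k'=k+1$ if $b$ and $c$ differ in every coordinate, and $k'=0$ otherwise. Put
$$
\Phi_b(l,k,c)=\begin{cases}\partial&\text{if }k'=m\text{ or }l=1,\\ (l-1,k',b)&\text{otherwise.}\end{cases}
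$$

With probability $1-\eta$ the PG step proposes $\Phi_b(\omega)$, and we then call the step *regular*. Otherwise it proposes a uniform point of $\Omega$. A regular step from $\omega\ne\partial$ has Metropolis–Hastings ratio at least $\eta^{-2}\cdot\eta/|\Omega|$, and one from $\partial$ has ratio one. So regular steps are always accepted when $\eta\le1/|\Omega|$.

The $i$th PMMH step proposes to flip $\theta_i$ if $\omega\ne\partial$, and proposes a uniform bit if $\omega=\partial$. In both cases $r_i=1$.

*The ideal sampler.* Suppose that the first $n_0$ PG steps are regular, so that all proposals are accepted. After one iteration, either $\omega=\partial$ or $c$ equals the current bit vector. Each further iteration increases $k$ until $\partial$ is reached, so $\omega=\partial$ after at most $m+1$ iterations. The last iteration draws the bits and $x$ from their posterior. Thus
$$
K^{n_0}(z,\cdot)\ge(1-\eta)^{n_0}\,\pi(\cdot\,|\,\omega=\partial),
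$$
and Assumption 1 holds with $\epsilon=1/2$ for small $\eta$.

*The particle sampler.* Start at $\omega=(n+1,0,b)$, where $b$ is the initial bit vector. If the first $n$ PG steps are regular, then $\partial$ can be reached by time $n$ only after $m$ consecutive iterations in which every flip is accepted.

In such a run $\chi$ alternates, so at least $\lfloor p_1m/2\rfloor\ge p_1n_0/6$ of the flips start from $\chi=0$. Each of these is accepted with conditional probability $\alpha$. A union bound and Lemma 7 give
$$
\Pr(\omega_n=\partial)\le n\eta+n\alpha^{p_1n_0/6}\le n\eta+\tfrac12 .
$$
Since $\pi(\omega=\partial)\to1$ as $\eta\to0$, we have $d(n)>1/4$ for small $\eta$. Hence $t_{\rm mix}\ge n+1$. $\square$

The starting point in this example has very small posterior probability, which is why the result is consistent with Theorem 2. Ding and Peres (2013) found a related sensitivity of total variation mixing times for random walks on graphs.

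### 4.3 The quadratic term in Theorem 2

The next example adapts the lifted walk of Diaconis et al. (2000). The exact sampler moves steadily in one direction, and each rejection caused by particle noise reverses that direction.

**Theorem 5.** *There is a universal $c>0$ with the following property. Let $p_1=1$, $N\ge T\vee2$, and let $m\ge1/(c\lambda)$ be an integer. There are a prior for $\omega$ and particle-free proposals such that*
$$
\tau_\infty\le240\,m\qquad\text{and}\qquad\tau\ge c\,m^2\sqrt{T/N}.
$$

*Proof.* Here $\chi=\theta_1$. Let $\omega\in\{0,\dots,m\}$ have prior mass $\frac12$ at $0$ and $1/(2m)$ at each other point. The PG step proposes $\omega+(-1)^{\omega+\chi}$, which is an involution for fixed $\chi$. The PMMH step proposes to flip $\chi$ if $\omega\ne0$, and proposes a uniform bit if $\omega=0$.

*The exact sampler.* Away from $0$, the direction of $\omega$ stays fixed, except that it reverses when a move beyond $m$ is rejected. So $\omega$ reaches $0$ within $2m$ iterations. It leaves $0$ with probability at most $1/m$ per iteration. Hence
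$$
Q_\infty^{2m+1}(z,\cdot)\ge(1-1/m)^{2m+1}\,\pi(\cdot\,|\,\omega=0).
$$
For $m\ge2$ the constant is at least $1/32$, and Theorem 3 gives $\tau_\infty\le96(2m+1)\le240m$.

*The particle sampler.* Let $(Z_j)$ be the stationary particle chain for $(\chi,x)$ in which a flip is always proposed. Denote its kernel by $Q_0$, and put $\zeta=(-1)^\chi$. Start the full chain from $\pi$, under which $\omega_0$ is independent of $(\chi,x)$. Up to the time that $\omega$ leaves $\{1,\dots,m-1\}$, its $(\chi,x)$ component can be taken to be $(Z_j)$, and then
$$
|\omega_k-\omega_0|=|S_k|,\qquad S_k=\sum_{j=1}^k(-1)^j\zeta(Z_j).
$$

Under $Q_0$, every flip is accepted with probability at least $1/\kappa$, by Lemma 1. A flip from $\chi=0$ is rejected with probability at least $\lambda/10$, by Lemma 7. Hence $Q_0^2(z,\{\chi=0\})\ge\lambda/(10\kappa^2)$ for all $z$. By Lemma 5, $\kappa$ is bounded by a universal constant.

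Since $W=1$ on $\{\chi=0\}$, these states can be merged into one without losing the Markov property. As $\zeta$ has mean zero, Doeblin's bound shows that $h=\sum_{j\ge0}(-Q_0)^j\zeta$ satisfies $\|h\|_\infty=O(1/\lambda)$. From $h+Q_0h=\zeta$ we obtain
$$
S_k=\sum_{j=1}^k(-1)^j\{h(Z_j)-Q_0h(Z_{j-1})\}+(-1)^kQ_0h(Z_k)-Q_0h(Z_0).
$$
The sum is a martingale whose increments have variance $\|h\|^2-\|Q_0h\|^2=\langle\zeta,h-Q_0h\rangle\le2\|h\|_\infty$. Doob's inequality gives
$$
E\max_{k\le n}S_k^2\le16n\|h\|_\infty+8\|h\|_\infty^2=O(n/\lambda+\lambda^{-2}).
$$

Take $n=\lfloor c\lambda m^2\rfloor$. The last bound is $O\{(c+c^2)m^2\}$. So for small universal $c$ we have $m>20$ and $\Pr(\max_{k\le n}|S_k|\ge m/20)\le1/10$. Given $\omega_0\ne0$, the probability that $\omega_0$ lies outside $(m/20,19m/20)$ is at most $1/10+1/m$. Therefore $\Pr(\omega_n=0\mid\omega_0\ne0)<1/4$.

The function $f=1_{\{\omega\ne0\}}-1_{\{\omega=0\}}$ has mean zero and norm one. By stationarity,
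$$
\langle f,Q^nf\rangle=1-4\Pr(\omega_0\ne0,\ \omega_n=0)>\tfrac12 .
$$
Hence $\tau\ge n+1$. $\square$

**Remark 4.** Linear growth of $N$ in $T$ is necessary in Corollary 2(c). Take $p_1=1$, a constant $\omega$ and a uniform proposal for $\chi$. Then $\ell=1$, and the exact sampler gives independent draws. The stationary particle chain changes $\chi$ with probability $\alpha/2$ per iteration. Thus $\langle\zeta,Q^n\zeta\rangle\ge1-n\alpha$, and $\tau\ge1/(2\alpha)\ge\frac12e^{T/(60N)}$.

## 5 Discussion

When only a minorization of the ideal sampler is known, the worst-case loss from using particles in a stable model is exponential in $p_1n_0\max\{T/N,\sqrt{T/N}\}$. This loss concerns burn-in from improbable starting points. The relaxation time is at most quadratic in that of the exact sampler. For the usual PMMH proposals and $N\propto T$, the two relaxation times agree up to a constant.

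Mendes et al. assign parameters to the PMMH or PG steps according to their integrated autocorrelation times. Theorem 2(b) shows that, for any assignment satisfying Assumption 2, these times are those of the corresponding exact sampler up to a factor that does not depend on the number of blocks.

The results have some limits. Theorems 2 and 3 require particle-free proposals, and adaptation is not treated. The explicit constants assume multinomial resampling and ancestral tracing. They give $N\propto T$ only when $B$ is bounded in $T$, which we have not established for stochastic volatility models. Finally, Theorem 5 matches Theorem 2(a) when $p_1=1$, and we do not know whether the factor $p_1$ in that bound is necessary.
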